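\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,esint}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\hs}{\mathfrak h^\star}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diam}{\operatorname{diam}}

\title{Exact Asymptotics of Gibbs Posterior Measures\\ on Arbitrary Hypothesis Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine almost sure contraction rates of Gibbs posteriors on arbitrary measurable spaces, allowing dependent data, nonadditive losses, unattained minimisers and learning rates chosen from the data. Mildner's recent upper bound is an endpoint case of a two-sided estimate that holds simultaneously for all learning rates below a ceiling. We give a necessary and sufficient condition for the posterior to agree with a deterministic measure on the exponential scale, uniformly over all measurable sets. Under this condition, and for a regularly varying small ball exponent, the excess risk satisfies an almost sure large deviation principle at the scale of the contraction rate. Both the constant in the rate and the tail exponent are then exact. We also settle, under two-sided control of the loss, the intermediate prior mass regime that Mildner left open. For the Dirichlet process with Wasserstein loss we compute the small ball exponent to first order, and with it the exact rate, whose constant is given by Zador's quantization formula.
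\end{abstract}

\tableofcontents

\section{Introduction}

A Gibbs posterior reweights a prior $\Pi_0$ by an exponentiated loss. Its contraction rate describes how fast it gathers on hypotheses whose limiting risk $h$ is close to the essential infimum $\hs$. Mildner \cite[Theorem 3.1]{M} proved that, almost surely,
\begin{equation}\label{eq:source}
\Pi_t(h<\hs+M\epsilon_t\mid X_1^t)\to1\qquad\text{for all sufficiently large }M.
\end{equation}
That theorem needs no topology, independence, additivity or minimiser. It does need a deterministic learning rate $\beta_t$, and a prior mass condition of order $e^{-bt\beta_t\epsilon_t}$. It is also only an upper bound, so it does not locate the posterior inside the set in \eqref{eq:source}. Our aim is to locate it.

\subsection{The Gibbs posterior and its population counterpart}

Let $(\Theta,\mathcal T,\Pi_0)$ be a probability space, and let the data be defined on $(\Omega,\mathcal F,P_0)$. The loss at time $t$ is a jointly measurable function $\Delta_t:\Omega\times\Theta\to[-\infty,\infty]$. For $s>0$, which corresponds to the learning rate $s/t$, put
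\[
\Pi_{t,s}(dP)\propto e^{-s\Delta_t(P)}\,\Pi_0(dP)
\]
whenever the normalising constant is positive and finite. Write $J=h-\hs$ for the excess risk. The \emph{population Gibbs measure} and its mean excess risk are
\[
Q_s(dP)\propto e^{-sJ(P)}\,\Pi_0(dP),\qquad m(s)=\int J\,dQ_s .
\]
Neither depends on the data.

\subsection{Exact contraction rates}

We show that $m(s)$ is the contraction rate, from above and from below, up to an explicit noise term. When the noise is negligible, much more is true. Suppose that $-\log\Pi_0(J\le u)$ varies regularly at zero with index $-k<0$. Then, almost surely,
\begin{equation}\label{eq:intro}
\Pi_{t,s}\bigl(J>Mm(s)\bigr)=\exp\Bigl\{-\Bigl(M+\frac{M^{-k}}k-1-\frac1k+o(1)\Bigr)s\,m(s)\Bigr\}\qquad(M>1).
\end{equation}
The same formula gives $\Pi_{t,s}(J\le Mm(s))$ for $0<M<1$. Thus the large constant in \eqref{eq:source} is replaced by a sharp threshold at $M=1$. Here $s$ may depend on the data.

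\subsection{Contributions}

Theorem~\ref{thm:rates} bounds both tails of $J$ for all learning rates below a ceiling, with no prior mass condition. It contains \eqref{eq:source}. Under the unchanged hypotheses of \cite{M} it allows data-dependent learning rates (Corollary~\ref{cor:source}), a problem posed in \cite[Section 6]{M}.

Theorems~\ref{thm:equiv} and \ref{thm:ldp} are the exact results. The first characterises when $\Pi_{t,s}$ and $Q_s$ have the same logarithmic asymptotics on all sets, and the second deduces \eqref{eq:intro}. Theorem~\ref{thm:gap} answers the question on intermediate prior mass that follows \cite[Corollary 5.2]{M}.

Theorem~\ref{thm:dp} solves the main example of \cite{M}. It shows that the rate found there is attained, logarithm included, for data with a density. It gives the constant, and a faster rate for data of lower dimension.

\subsection{Outline of the paper}

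Sections~\ref{sec:notation} and \ref{sec:main} contain the assumptions and results. Sections~\ref{sec:related}--\ref{sec:discussion} discuss earlier work, the method and its limits. Part~\ref{part:general} proves the general theorems and Part~\ref{part:verify} verifies their assumptions. Appendix~\ref{app} contains two counterexamples.

\section{Notation and standing assumptions}\label{sec:notation}

We write $a\asymp b$ if $a/b$ is bounded away from zero and infinity, and $a\sim b$ if $a/b\to1$. The symbol $\fint$ denotes an average. A statement holds \emph{eventually a.s.} if, on a single event of probability one, it holds from some random time onwards.

\subsection{The free energy}

Throughout, $J:\Theta\to[0,\infty)$ is a deterministic measurable function with essential infimum zero, which need not be attained. If $h$ takes infinite values, we use a truncation of $h-\hs$. For $s\ge0$ and $u>0$ let
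\[
F(s)=-\log\int e^{-sJ}\,d\Pi_0,\qquad \Phi(u)=-\log\Pi_0(J\le u).
\]
Then $dQ_s=e^{F(s)-sJ}d\Pi_0$. The function $F$ is concave and nondecreasing, with $F(0)=0$ and $F'=m$ on $(0,\infty)$. Hence $m$ is nonincreasing, and
\begin{equation}\label{eq:basic}
s\,m(s)\le F(s)\le su+\Phi(u).
\end{equation}

\subsection{Control of the loss}

Fix constants $\lambda>0$ and $\Lambda,\tau\ge0$. Let $S_t>0$ be a ceiling for $s$, let $r_t,\chi_t\ge0$ be error terms, and put $D_t=\Delta_t-z_t$ for a centring $z_t\in\mathbb R$. All four sequences may be random. The centring does not change the posterior. Each hypothesis below is understood to hold eventually a.s.
\begin{itemize}
\item[\textbf{(A)}] $\int e^{S_t(\lambda J-D_t)}\,dQ_\sigma\le1$ for all $\sigma\in[0,\tau S_t]$.
\item[\textbf{(B)}] For each $\sigma\in[0,\Lambda S_t]$ there is a set $E\in\mathcal T$, possibly random, with $Q_\sigma(E)\ge e^{-\chi_t}$ and $\fint_E(D_t-\Lambda J)\,dQ_\sigma\le r_t$.
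\item[\textbf{(C)}] $\int e^{S_t(D_t-\Lambda J)}\,dQ_\sigma\le e^{S_tr_t}$ for all $\sigma\in[0,\tau S_t]$.
\end{itemize}

\begin{remark}\label{rem:hyp}
These are integrated forms of $\lambda J\le D_t\le\Lambda J+r_t$. That pointwise bound implies all three with $\chi_t=0$ and arbitrary $S_t,\tau$. By Jensen's inequality the hypotheses persist when $S_t$ is lowered, and (C) with $\tau\ge\Lambda$ implies (B) with $\chi_t=0$.
\end{remark}

\begin{remark}
The setting of \cite{M} is the endpoint $\tau=\Lambda=0$, where (B) is a prior mass condition. For $\Lambda>0$, hypothesis (B) only compares the loss with the risk, and can hold for any prior.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Contraction rates from above and below}

\begin{theorem}\label{thm:rates}
Assume \textup{(A)} and \textup{(B)}, and set
\[
\Psi_t(s,\sigma,u)=F(\Lambda s)-F(\sigma)-(\lambda s-\sigma)u+sr_t+\chi_t+\frac{s}{S_t}\bigl(F(\sigma)-F(\tau S_t)\bigr)^+ .
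\]
Eventually a.s., for all $s\in(0,S_t]$ and $u\ge0$, the posterior is well defined and
\begin{align}
\Pi_{t,s}(J\ge u)&\le e^{\Psi_t(s,\sigma,u)}\qquad(0\le\sigma\le\lambda s),\label{eq:up}\\
\Pi_{t,s}(J\le u)&\le e^{\Psi_t(s,\sigma,u)}\qquad(\sigma\ge\lambda s).\label{eq:low}
\end{align}
If the normalising constant is known to be finite, then \eqref{eq:up} needs \textup{(A)} only with the integral restricted to $\{J\ge u\}$.

Suppose also that $\lambda\le\Lambda$ and $\tau\ge2\Lambda$. For $x>0$ put $\xi=r_t+(\chi_t+x)/s$. With $\Pi_{t,s}$-probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:order}
\frac12m(2\Lambda s)-\frac{\xi}{2\Lambda}\le J\le\frac{2\Lambda}{\lambda}m(\lambda s/2)+\frac{2\xi}{\lambda}.
\end{equation}
If $\lambda=1-\delta^2/4$ and $\Lambda=1+\delta^2/4$ with $\delta\in(0,1)$, then \eqref{eq:order} may be replaced by
\begin{equation}\label{eq:near}
(1-\delta)\,m\bigl((1+\delta)s\bigr)-\frac{2\xi}\delta\le J\le(1+\delta)\,m\bigl((1-\delta)s\bigr)+\frac{2\xi}\delta .
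\end{equation}
\end{theorem}

The endpoint case reads as follows. Its hypotheses are recalled in Section~\ref{sec:source}.

\begin{corollary}\label{cor:source}
Assume the hypotheses of \cite[Theorem 3.1]{M} or of \cite[Theorem 3.3]{M}, with sequences $s_t=t\beta_t$ and $\epsilon_t$ and constants $c_1$ and $\mathfrak L$. There is $\delta_0>0$ with the following property. For every $M\ge1$ and $\eta>0$, eventually a.s.,
\[
\Pi_{t,s}\Bigl(h\ge\hs+M\epsilon_t\frac{s_t}{s}\Bigr)\le e^{-((1-c_1)M-\mathfrak L-\eta)s_t\epsilon_t}
\qquad\text{for all }s\in\Bigl[\frac{Ms_t\epsilon_t}{\delta_0},\,s_t\Bigr].
\]
\end{corollary}

In \cite{M} one has $s=s_t$, and the coefficient of $s_t\epsilon_t$ is $\lfloor M\rfloor(1-c')$ subject to $\lfloor M\rfloor(c'-c_1)>\mathfrak L$. This is smaller than $(1-c_1)M-\mathfrak L$, so both theorems are recovered in full. Since our bound is simultaneous in $s$, any rule may be used to choose $s$ from the stated range.

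\subsection{Exact asymptotics}

\begin{theorem}\label{thm:equiv}
Suppose that $\Pi_0(J=0)=0$, and let $\hat s_t\to\infty$ be a possibly random sequence. The following are equivalent.
\begin{itemize}
\item[\textup{(i)}] For every integer $p\ge2$, hypotheses \textup{(A)} and \textup{(C)} hold with $\lambda=1-1/p$, $\Lambda=1+1/p$, $\tau=0$, $S_t=p\hat s_t$, and some $r_t$ such that $\hat s_tr_t=o(F(\hat s_t))$ a.s.
\item[\textup{(ii)}] For every $\eta\in(0,1)$, eventually a.s., the posterior is well defined and
\[
e^{-\eta F(\hat s_t)}\,Q_{\hat s_t}(A)^{1+\eta}\le\Pi_{t,\hat s_t}(A)\le e^{\eta F(\hat s_t)}\,Q_{\hat s_t}(A)^{1-\eta}\qquad\text{for all }A\in\mathcal T.
\]
\end{itemize}
\end{theorem}

When these conditions hold we say that \emph{the noise is negligible along $\hat s_t$}. Any large deviation principle at speed $F(s)$ for $Q_s$, for any functional of the hypothesis, then passes to the posterior almost surely. For the excess risk the answer is explicit.

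\begin{theorem}\label{thm:ldp}
Suppose that, for some $k>0$, we have $\Phi(yu)/\Phi(u)\to y^{-k}$ as $u\downarrow0$ for every $y>0$. Define
\[
u_s=\inf\{u>0:k\Phi(u)\le su\},\qquad I_k(y)=y+\frac{y^{-k}}k-1-\frac1k .
\]
Then $m(s)\sim u_s$ and $F(s)\sim(1+1/k)su_s$ as $s\to\infty$. If the noise is negligible along $\hat s_t$, then almost surely, for all $0\le x<x'\le\infty$,
\[
\frac{1}{\hat s_tu_{\hat s_t}}\log\Pi_{t,\hat s_t}\Bigl(x<\frac{J}{u_{\hat s_t}}\le x'\Bigr)\longrightarrow-\inf_{x<y<x'}I_k(y).
\]
In particular $\Pi_{t,\hat s_t}(|J/u_{\hat s_t}-1|>\eta)\to0$ a.s.\ for every $\eta>0$.
\end{theorem}

\subsection{The intermediate prior mass regime}

In \cite{M}, prior mass $e^{-bs_t\epsilon_t}$ near the optimum gives contraction, while mass $e^{-\gamma s_t}$ with $\gamma$ large enough prevents it. The range in between is left open. With one-sided control of the loss, no subexponential amount of mass prevents contraction (Appendix~\ref{app}). With two-sided control there is a sharp answer.

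Let $\epsilon:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing with limit zero, and let $s\epsilon(s)$ be nondecreasing and unbounded. Let $s_t\uparrow\infty$ be deterministic with $s_{t+1}=O(s_t)$. Put
\[
\epsilon_t=\epsilon(s_t),\qquad H(s)=\int_0^s\epsilon(\sigma)\,d\sigma .
\]
We say that the posterior \emph{contracts} if $\Pi_{t,s_t}(J\le M\epsilon_t)\to1$ a.s.\ for some $M$.

\begin{theorem}\label{thm:gap}
Assume \textup{(A)} and \textup{(B)} with $S_t=s_t$, $\lambda\le\Lambda$, $\tau\ge2\Lambda$ and $r_t+\chi_t/s_t\le C\epsilon_t$ for a constant $C$.
\begin{itemize}
\item[\textup{(i)}] The posterior contracts if and only if $m(s)=O(\epsilon(s))$. Otherwise, almost surely, $\liminf_t\Pi_{t,s_t}(J\le M\epsilon_t)=0$ for every $M$.
\item[\textup{(ii)}] For contraction it is sufficient that $\Phi(M\epsilon_t)=O(s_t\epsilon_t)$ for some $M$, and necessary that $\Phi(M\epsilon_t)=O(H(s_t))$ for some $M$.
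\item[\textup{(iii)}] If $H(s)/(s\epsilon(s))$ is unbounded, there are two priors on an interval, with $\Delta_t=J$, such that the following hold. The first has $\Phi(M\epsilon_t)\ge H(s_t)-Ms_t\epsilon_t$ for all $M$ and $t$, and its posterior contracts. The second gives at least as much mass to every set $\{J\le u\}$, and its posterior does not contract.
\end{itemize}
\end{theorem}

If $\epsilon(s)\asymp s^{-a}(\log s)^b$ with $0<a<1$, then $H(s)\asymp s\epsilon(s)$. The usual prior mass condition is then necessary, and the gap closes. Otherwise, part (iii) shows that the threshold $e^{-H(s_t)}$ is attained and that contraction is not monotone in the prior mass.

\subsection{On the assumptions, and the Bayes posterior}

The hypotheses follow from a moment bound for pairs of hypotheses. It involves no minimiser and no assumption on the dependence structure.

\begin{proposition}\label{prop:pair}
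Let $\Delta_t$ be real valued, and partition $\mathbb N$ into consecutive finite blocks $T_1,T_2,\dots$. Let $S_t>0$ and $r_t^0\ge0$ be deterministic and constant on blocks, and let $\Omega_t$ be events that occur eventually a.s. Suppose that $\lambda_0,\Lambda_0>0$ and that, for all large $j$ and $\Pi_0\otimes\Pi_0$-a.e.\ $(P,P')$,
\begin{equation}\label{eq:pair}
\E\max_{t\in T_j}\mathbf 1_{\Omega_t}\exp\bigl\{S_t\bigl(\Delta_t(P')-\Delta_t(P)-\Lambda_0J(P')+\lambda_0J(P)-r_t^0\bigr)\bigr\}\le1 .
\end{equation}
Then \textup{(A)--(C)} hold for any $\lambda\in(0,\lambda_0)$, $\Lambda>\Lambda_0$ and $\tau\ge0$, with $\chi_t=0$ and $r_t=r_t^0+2(\log j)/S_t$ for $t\in T_j$.
\end{proposition}

\begin{corollary}\label{cor:ustat}
Let the data be i.i.d., and let $\Delta_t(P)$ be the $U$-statistic of a jointly measurable symmetric kernel $\ell_P$ of fixed order $n\ge1$. Suppose that, for all $P$ and $P'$,
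\[
\E\ell_P=\hs+J(P),\qquad|\ell_P|\le B,\qquad\Var(\ell_P-\ell_{P'})\le B\bigl(J(P)+J(P')\bigr).
\]
Fix $c\in(0,1)$ and $\tau\ge0$. Then \textup{(A)--(C)} hold with $\lambda=1-c$, $\Lambda=1+c$ and $\chi_t=0$ in each of two cases.
\begin{itemize}
\item[\textup{(a)}] With no further assumption, for $S_t=\beta t$ with some $\beta>0$, and $r_t=O(t^{-1}\log\log t)$.
\item[\textup{(b)}] For $S_t=\beta t$ with any $\beta>0$, and $r_t=O(\varrho_t)$, under the following entropy condition. We have $t\varrho_t\ge\log t$, and for large $t$ there is a measurable partition of $\Theta$ into at most $e^{t\varrho_t}$ cells with $\Var(\ell_P-\ell_{P'})\le\varrho_t$ inside each cell.
\end{itemize}
\end{corollary}

Thus, when $\Phi$ varies regularly, Theorem~\ref{thm:ldp} applies if $\hat s_t=o(t)$ and $t^{-1}\log\log t=o(u_{\hat s_t})$. It also applies if $\hat s_t\le\beta t$ and $\varrho_t=o(u_{\hat s_t})$. The iterated logarithm cannot be removed (Appendix~\ref{app}).

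Case (b) includes the ordinary Bayes posterior when $\hs=0$ and the functions $\ell_P=\log(dP_0/dP)$, for a single observation, are uniformly bounded. Indeed, $\E\ell_P^2\le C\,\E(e^{-\ell_P}-1+\ell_P)\le CJ(P)$. For example, the Bernoulli model of \cite[Appendix B]{M} has prior density proportional to $\exp(-|\theta-\frac12|^{-2k})$. There $\Phi(u)\sim(2/u)^k$ and $\varrho_t=t^{-1}\log t$. So the Bayes posterior concentrates where the Kullback--Leibler divergence is $(1+o(1))(k2^k/t)^{1/(k+1)}$.

\subsection{Illustrative example: the Dirichlet process with Wasserstein loss}

Let $(K,\rho)$ be a compact metric space. Let $G_0\in\mathcal P(K)$ be Ahlfors--David regular of dimension $d>0$, so that $G_0(B(x,u))\asymp u^d$ uniformly in $x\in K$ and $u\le\diam K$. As in \cite{M}, take
\[
\Theta=\mathcal P(K),\qquad\Pi_0=\mathrm{DP}(\alpha,G_0),\qquad\Delta_t(P)=W_1(P,\mathbb P_t),\qquad J(P)=W_1(P,\mu).
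\]
Here $\mathbb P_t$ is the empirical measure and $\mu$ is the marginal law of the data. Let $K_0\subseteq K$ be a closed set containing the observations and the support of $\mu$. Suppose that, for some $k\in(0,d]$ and all $u\le1$,
\begin{equation}\label{eq:cover}
K_0\text{ is covered by at most }C_0u^{-k}\text{ balls of radius }u .
\end{equation}
This always holds with $k=d$. For $\nu\in\mathcal P(K_0)$ define the small ball exponent and the quantization number by
\[
\Phi_\nu(u)=-\log\Pi_0\bigl(W_1(P,\nu)\le u\bigr),\qquad
N_\nu(u)=\min\Bigl\{|\mathcal C|:\mathcal C\subseteq K,\ \int\rho(x,\mathcal C)\,\nu(dx)\le u\Bigr\}.
\]
By \eqref{eq:cover}, $N_\nu(u)\le C_0u^{-k}$. Put $w_t=W_1(\mathbb P_t,\mu)$ and $v_s=(s^{-1}\log s)^{1/(k+1)}$.

\begin{theorem}\label{thm:dp}
\textup{(a)} Suppose that $N_\mu(u)\asymp u^{-k}$. There is $C$ such that, for every sample in $K_0$ and every $s\ge C$,
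\[
\Pi_{t,s}\bigl(C^{-1}(w_t\vee v_s)\le W_1(P,\mu)\le C(w_t\vee v_s)\bigr)\ge1-2e^{-sv_s}.
\]
The upper bound on $W_1(P,\mu)$ needs only \eqref{eq:cover}.

\textup{(b)} Suppose that $u^kN_\mu(u)\to\zeta\in(0,\infty)$. Then
\[
\Phi(u)\sim d\,\zeta\,u^{-k}\log\frac1u,\qquad u_s\sim\Bigl(\frac{dk\zeta}{k+1}\,\frac{\log s}{s}\Bigr)^{1/(k+1)} .
\]
The conclusions of Theorem~\ref{thm:ldp} hold along every $\hat s_t\to\infty$ with $w_t=o(v_{\hat s_t})$ a.s.
\end{theorem}

The main step is the following estimate.

\begin{proposition}\label{prop:ball}
For each $\eta\in(0,1)$ there is $u_0>0$ such that, for all $u\le u_0$ and all $\nu\in\mathcal P(K_0)$,
\[
\frac{\Phi_\nu(u)}{\log(1/u)}\ge d\,N_\nu\bigl((1+\eta)u\bigr)-\eta u^{-k},\qquad
\frac{\Phi_\nu((1+\eta)u)}{\log(1/u)}\le d\,N_\nu(u)+\eta u^{-k}.
\]
\end{proposition}

Suppose that $K=[0,1]^d$ and that $\mu$ has a density $f$. Zador's theorem \cite[Theorem 6.2]{GL} states that $u^dN_\mu(u)\to\zeta=\zeta_d\,(\int f^{d/(d+1)})^{d+1}$, where $\zeta_d>0$ depends only on $d$ and $\zeta_1=1/4$. For i.i.d.\ data, $w_t=o(v_t)$ a.s. This follows from the Chung--Smirnov law if $d=1$, and from \cite[Theorem 1]{FG} with McDiarmid's inequality if $d\ge2$. So part (b) applies at learning rate one. On $[0,1]$, for instance, the posterior almost surely concentrates where
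\[
W_1(P,\mu)=(1+o(1))\Bigl(\int_0^1\sqrt f\Bigr)\sqrt{\frac{\log t}{8t}},
\]
for every $\alpha$ and every regular $G_0$.

The even process of \cite{M} has $d=1$, but only $O(\varphi^n)$ words of length $n$, where $\varphi$ is the golden ratio. Hence \eqref{eq:cover} holds with $k=\log_2\varphi$. The term $(s^{-1}\log s)^{1/2}$ in \cite[Theorem 3.10]{M} therefore improves to $(s^{-1}\log s)^{0.59}$.

\section{Related work}\label{sec:related}

\subsection{Upper bounds}

The closest work is \cite{M}, from which we take the setting, the averaged form of (B) and the main example. Gr\"unwald and Mehta \cite{GM} and Syring and Martin \cite{SM} give upper bounds in probability for additive losses. The latter allow a random learning rate comparable to a deterministic sequence. Ray, Avella Medina and Rush \cite{RAR} study data-driven tempering in parametric models.

The use of $Q_s$ as a localised prior is due to Catoni \cite[Section 1.3.3]{Cat}, who bounds the expected risk from above in terms of $m$; see also Zhang \cite{Z} and the prior mass ratio in \cite[Theorem 2.4]{GGV}. Khribch and Alquier \cite{KA} apply it to fractional posteriors. They observe that prior mass controls $F(s)/s$, whereas localisation needs only $F'(s)$. Wang and Yang \cite{WY} obtain PAC-Bayes bounds through singular learning theory. The dyadic blocking behind Corollary~\ref{cor:ustat}(a) is standard in time-uniform PAC-Bayes theory \cite{CWR}.

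\subsection{Lower bounds and exact results}

Castillo \cite{Cas} proves lower bounds in probability, up to constants, which place a Bayes posterior on a ring around the truth. That paper asks how the mass is distributed inside the ring. Theorem~\ref{thm:ldp} answers the corresponding question for the excess risk when the noise is negligible. Classical posterior large deviation principles, such as \cite{GO}, concern fixed sets at speed $t$ and do not see the scale of contraction.

Replacing the empirical risk by the population risk is the high temperature approximation of Seung, Sompolinsky and Tishby \cite{SST}. Theorem~\ref{thm:equiv} says exactly when it is valid on the exponential scale. Its proof borrows the passage between moments and set comparisons from the theory of $A_\infty$ weights \cite{CF}. The asymptotics of $F$ in Theorem~\ref{thm:ldp} are a form of de Bruijn's Tauberian theorem \cite[Section 4.12]{BGT}.

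For the Dirichlet process, Nguyen \cite[Lemma 5]{Ng} bounds Wasserstein small ball probabilities from below, and \cite[Proposition 3.11]{M} deduces $\Phi_\nu(u)=O(u^{-d}\log(1/u))$. We know of no earlier matching bound or first order constant.

\section{Main ideas of the proofs}

The general arguments are elementary. We estimate the numerator and denominator of the posterior against the measures $Q_\sigma$ instead of $\Pi_0$. The prior then enters through $F(\Lambda s)-F(\sigma)$. A tilt $\sigma$ below $\lambda s$ controls the upper tail of $J$, and a tilt above it controls the lower tail. Jensen's inequality carries an estimate at the ceiling to every smaller $s$, on the same event. For Theorem~\ref{thm:equiv} we control high positive and negative moments of $d\Pi_{t,s}/dQ_s$.

A draw from the Dirichlet process can be within $u$ of $\nu$ only if it has about $N_\nu(u)$ substantial atoms near $K_0$. Each such atom costs a factor of about $u^d$. The difficulty is to show that their weights cost nothing further to first order, since fixing every weight to polynomial precision would lose the constant. We use two scales. Polynomial precision is imposed only on the total weights of a few blocks, each of diameter a large multiple of $u$. Within a block, constant precision is enough.

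\section{Discussion and open questions}\label{sec:discussion}

Corollary~\ref{cor:source} assumes nothing beyond \cite{M}. The lower bounds need two-sided control of the loss, and the exact results need negligible noise. For a Bayes posterior whose entropy rate $\varrho_t$ has the same order as $m(t)$, we do not identify the constant. It would be interesting to know when such a posterior still concentrates on a thin shell. The analogous open case in Theorem~\ref{thm:dp} is $w_t\asymp v_s$, where we obtain the order only. We have also not studied fluctuations inside the shell.

\part{Comparison with the population measure}\label{part:general}

\section{Numerator and denominator estimates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Fix a sample point and a time at which (A) and (B) hold, and drop the index $t$. The rest of the argument is deterministic.

If $\sigma>\tau S$, then $dQ_\sigma\le e^{F(\sigma)-F(\tau S)}dQ_{\tau S}$, because $J\ge0$. So (A) gives
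\[
\int e^{S(\lambda J-D)}\,dQ_\sigma\le e^{g(\sigma)}\quad\text{for all }\sigma\ge0,\qquad g(\sigma):=(F(\sigma)-F(\tau S))^+ .
\]
For $s\le S$, Jensen's inequality for $y\mapsto y^{s/S}$ yields
\begin{equation}\label{eq:num}
\int e^{(\lambda s-\sigma)J}e^{-sD}\,d\Pi_0=e^{-F(\sigma)}\int e^{s(\lambda J-D)}\,dQ_\sigma\le e^{-F(\sigma)+sg(\sigma)/S}.
\end{equation}
The choice $\sigma=\lambda s$ shows that the normalising constant is finite. Next take the set $E$ given by (B) for $\sigma=\Lambda s$. Jensen's inequality on $E$ gives
\begin{equation}\label{eq:den}
\int e^{-sD}\,d\Pi_0\ge e^{-F(\Lambda s)}\int_Ee^{-s(D-\Lambda J)}\,dQ_{\Lambda s}\ge e^{-F(\Lambda s)-\chi-sr}.
\end{equation}
On the events in \eqref{eq:up} and \eqref{eq:low} we have $(\lambda s-\sigma)J\ge(\lambda s-\sigma)u$. Dividing \eqref{eq:num} by \eqref{eq:den} proves both bounds. For \eqref{eq:up}, the indicator of $\{J\ge u\}$ can be kept throughout the proof of \eqref{eq:num}, which gives the restricted version.

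Now let $\lambda\le\Lambda$ and $\tau\ge2\Lambda$, so that $g(\sigma)=0$ for $\sigma\le2\Lambda s$. By concavity, $F(\Lambda s)-F(\sigma)\le(\Lambda s-\sigma)m(\sigma)$ for $\sigma>0$. Hence
\begin{align*}
\Psi(s,\lambda s/2,u)&\le\Lambda s\,m(\lambda s/2)-\lambda su/2+sr+\chi,\\
\Psi(s,2\Lambda s,u)&\le-\Lambda s\,m(2\Lambda s)+2\Lambda su+sr+\chi .
\end{align*}
Equating each right side to $-x$ gives \eqref{eq:order}; a negative lower endpoint needs no proof. For \eqref{eq:near} take $\sigma_\pm=(\lambda\pm\delta/2)s$, both of which lie in $[(1-\delta)s,(1+\delta)s]$. Then
\begin{align*}
\Psi(s,\sigma_-,u)&\le\tfrac{\delta s}2\bigl[(1+\delta)m((1-\delta)s)-u\bigr]+sr+\chi,\\
\Psi(s,\sigma_+,u)&\le\tfrac{\delta s}2\bigl[u-(1-\delta)m((1+\delta)s)\bigr]+sr+\chi,
\end{align*}
and we conclude in the same way.
\end{proof}

\section{Exact asymptotics}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
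Write $s=\hat s_t$, $Q=Q_s$, $F=F(s)$ and $V=s(D_t-J)$. Since $\Pi_0(J=0)=0$, we have $F\to\infty$. The posterior has density proportional to $e^{-V}$ with respect to $Q$. With the parameters in (i), hypotheses (A) and (C) say precisely that
\begin{equation}\label{eq:mom}
\int e^{-pV}dQ\le e^{F},\qquad\int e^{pV}dQ\le e^{F+psr_t}.
\end{equation}

Assume (i), and take norms in $L^p(Q)$. H\"older's inequality gives
\[
\int_Ae^{-V}dQ\le\|e^{-V}\|_p\,Q(A)^{1-1/p},\qquad
Q(A)\le\Bigl(\int_Ae^{-V}dQ\Bigr)^{\frac p{p+1}}\Bigl(\int e^{pV}dQ\Bigr)^{\frac1{p+1}}.
\]
The second inequality says that $\int_Ae^{-V}dQ\ge Q(A)^{1+1/p}/\|e^V\|_p$. Apply both bounds to $A$ and to $\Theta$. With $R=\|e^{-V}\|_p\|e^V\|_p$ we obtain
\[
R^{-1}Q(A)^{1+1/p}\le\Pi_{t,s}(A)\le R\,Q(A)^{1-1/p}.
\]
By \eqref{eq:mom}, $\log R\le2F/p+sr_t$. Taking $p\ge3/\eta$ proves (ii).

Assume (ii), fix $p$, and let $\eta=1/(2p)$. Choose $z_t$ so that $f=d\Pi_{t,s}/dQ$ equals $e^{-V}$. Apply the upper bound in (ii) to $\{f>y\}$ and the lower bound to $\{f<1/y\}$. This gives the weak type estimates
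\[
Q(f^{\pm1}>y)\le(e^{\eta F}/y)^{1/\eta}\qquad(y>0).
\]
Integrating them, we find $\int f^{\pm p}dQ\le e^{p\eta F}/(1-p\eta)=2e^{F/2}$, which is eventually at most $e^F$. This is \eqref{eq:mom} with $r_t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
Regular variation implies $\Phi(0+)=\infty$, so $\Pi_0(J=0)=0$ and $0<u_s\to0$. For $y<1<y'$ we have $k\Phi(yu_s)>syu_s$ and $k\Phi(y'u_s)\le sy'u_s$. Letting $s\to\infty$ and then $y,y'\to1$ shows that $n_s:=su_s\sim k\Phi(u_s)\to\infty$. Therefore, for $0\le y<y'<\infty$,
\[
\Pi_0(yu_s<J\le y'u_s)=\exp\{-n_s((y')^{-k}/k+o(1))\}.
\]
On this set $e^{-sJ}$ lies between $e^{-n_sy'}$ and $e^{-n_sy}$. Also, the integral of $e^{-sJ}$ over $\{J>Ru_s\}$ is at most $e^{-n_sR}$. Cut $(x,x'\wedge R]$ into finitely many intervals. Let $s\to\infty$, then let the mesh tend to zero and $R\to\infty$. This gives
\[
\frac1{n_s}\log\int_{\{x<J/u_s\le x'\}}e^{-sJ}\,d\Pi_0\longrightarrow-\inf_{x<y<x'}\Bigl(y+\frac{y^{-k}}k\Bigr).
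\]
The function on the right has its unique minimum, $1+1/k$, at $y=1$. Hence $F(s)\sim(1+1/k)n_s$, and the asserted limit holds for $Q_s$. In particular $J/u_s\to1$ in $Q_s$-probability. The bound $Q_s(J>yu_s)\le e^{F(s)-yn_s}$ gives uniform integrability, so $m(s)\sim u_s$. Finally, since $F(s)=O(n_s)$, Theorem~\ref{thm:equiv}(ii) transfers the limit to the posterior.
\end{proof}

\section{Prior mass}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(i) For $y\ge1$ we have $\epsilon(s)/y\le\epsilon(ys)\le\epsilon(s)$. Since $m$ is monotone and $s_{t+1}=O(s_t)$, it follows for each fixed $y>0$ that
\begin{equation}\label{eq:interp}
m(ys_t)=O(\epsilon_t)\iff m(s)=O(\epsilon(s)).
\end{equation}
Apply \eqref{eq:order} with $s=s_t$ and $x=s_t\epsilon_t\to\infty$, so that $\xi\le(C+1)\epsilon_t$. If $m=O(\epsilon)$, the upper bound gives contraction. If not, then $m(2\Lambda s_t)/\epsilon_t\to\infty$ along a deterministic subsequence. Along it, the lower bound gives $\Pi_{t,s_t}(J\le M\epsilon_t)\to0$ for every $M$.

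(ii) Sufficiency follows from \eqref{eq:basic}, \eqref{eq:interp} and (i). Conversely, contraction gives $m\le C'\epsilon$ on $[1,\infty)$, and so $F(s)\le F(1)+C'H(s)$. By Markov's inequality,
\[
\tfrac12\le Q_s\bigl(J\le2C'\epsilon(s)\bigr)\le e^{F(s)-\Phi(2C'\epsilon(s))}\qquad(s\ge1).
\]
Since $H(s)\ge s\epsilon(s)\to\infty$, necessity follows.

(iii) Let $\Theta=(0,\epsilon(0)]$ and $\Delta_t(P)=J(P)=P$. The hypotheses hold for every prior, by Remark~\ref{rem:hyp}. Define
\[
\Phi(u)=\sup_{s\ge0}\,\bigl(H(s)-su\bigr)\qquad(u>0).
\]
This function is finite, convex and nonincreasing. It vanishes at $\epsilon(0)$ and tends to infinity at zero. So $e^{-\Phi}$ is the distribution function of an atomless prior, which satisfies the stated lower bound on $\Phi(M\epsilon_t)$.

By concavity of $H$ we have $\Phi(\epsilon(s))=H(s)-s\epsilon(s)$, so \eqref{eq:basic} gives $F\le H$. From $\Phi(u)\ge H(s/2)-su/2$ we get
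\[
e^{-F(s)}=\int_0^\infty se^{-su-\Phi(u)}\,du\le2e^{-H(s/2)}.
\]
Consequently
\[
\tfrac s2\,m(s)\le F(s)-F(s/2)\le H(s)-H(s/4)+\log2\le3s\epsilon(s)+\log2,
\]
and the posterior contracts by (i).

For the second prior, set $y_0=\epsilon(0)$. Since $H(s)/(s\epsilon(s))$ is unbounded, we can choose $\sigma_n\uparrow\infty$ inductively so that
\[
y_n:=n\epsilon(\sigma_n)<y_{n-1}/2,\qquad H(\sigma_n)\ge2\sigma_ny_n+\Phi(y_{n-1})+\log2 .
\]
Then $\Phi(y_n)\ge\sigma_ny_n+\Phi(y_{n-1})+\log2$. For each $n\ge1$, move the mass of $[y_n,y_{n-1})$ to the point $y_n$. No sublevel set loses mass. The set $\{J<y_n\}$ still has mass $e^{-\Phi(y_n)}$, while the atom at $y_n$ has mass at least
\[
\tfrac12e^{-\Phi(y_{n-1})}\ge e^{\sigma_ny_n}e^{-\Phi(y_n)} .
\]
For the new prior, therefore, $Q_{\sigma_n}(J\ge y_n)\ge1/2$ and $m(\sigma_n)\ge n\epsilon(\sigma_n)/2$. By (i), its posterior does not contract.
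\end{proof}

\part{Verification of the assumptions}\label{part:verify}

\section{General criteria}

\subsection{Proof of Corollary~\ref{cor:source}}\label{sec:source}

We first recall the assumptions of \cite{M}. The sequences $s_t,\epsilon_t$ are deterministic, with $\epsilon_t\to0$, $s_t\epsilon_t\to\infty$ and $\sum_te^{-\delta s_t}<\infty$ for all $\delta>0$. Conditions (H1)--(H3) hold, together with (H4) or (H5).
\begin{itemize}
\item[(H1)] The function $c_t=\E e^{-s_t\Delta_t}$ satisfies $\limsup s_t^{-1}\log\|c_t\|_{L^{p,\infty}(\Pi_0)}\le\kappa$, for some $p\in(1,\infty]$ with conjugate $q$.
\item[(H2)] There are deterministic sets $G_t$ with $\Pi_0(G_t^c)=O(e^{-\gamma s_t})$, where $\gamma>q(\hs+\kappa)$.
\item[(H3)] For some $M_0>\hs$, put $U_t=h\wedge M_0-\Delta_t$ and $G_{t,j}=G_t\cap\{j\epsilon_t\le h\wedge M_0-\hs<(j+1)\epsilon_t\}$. There are $p_1\in(1,\infty]$, $c_1\in(0,1)$ and $\alpha_1>0$ such that, eventually a.s., $\Pi_0(G_{t,j}\cap\{U_t>u\})\le\alpha_1e^{-p_1s_tu}$ for all $j\ge1$ and $u\ge c_1j\epsilon_t$.
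\item[(H4)] For deterministic functions $g_t$ and $E_t=\{g_t\le\hs+(2a+\bar b)\epsilon_t\}$, the probabilities of $\{\fint_{E_t}(\Delta_t-g_t)\,d\Pi_0>a'\epsilon_t\}$ are summable. A rearrangement condition also holds, which by \cite[Theorem 3.2]{M} gives $\Pi_0(E_t)\ge\frac12e^{-bs_t\epsilon_t}$ for large $t$. Here $\mathfrak L=2a+a'+b+\bar b$.
\item[(H5)] For $E_t=\{\Delta_t<\hs+a\epsilon_t\}$, the probabilities of $\{\Pi_0(E_t)<\alpha_2e^{-p_2as_t\epsilon_t}\}$ are summable, where $\alpha_2>0$. Here $\mathfrak L=(1+p_2)a$.
\end{itemize}

\begin{proof}
Put
\[
\delta_0=(M_0-\hs)\wedge\tfrac13(\gamma/q-\kappa-\hs),\qquad J=(h-\hs)^+\wedge\delta_0,\qquad z_t=\hs .
\]
Take $\tau=\Lambda=0$ and $\lambda\in(0,1-c_1)$. Under (H4) or (H5), the Borel--Cantelli lemma gives (B) with $E=E_t$ and $s_tr_t+\chi_t=(\mathfrak L+o(1))s_t\epsilon_t$.

We check (A) on $\{J\ge\epsilon_t\}$, which is covered by $G_t^c$ and the sets $G_{t,j}$. On $G_{t,j}$ we have $\lambda J-D_t\le U_t-(1-\lambda)j\epsilon_t$. Integrating the tail bound in (H3) gives $\int_{G_{t,j}}e^{s_tU_t}d\Pi_0\le Ce^{c_1js_t\epsilon_t}$. Hence, almost surely,
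\[
\sum_{j\ge1}\int_{G_{t,j}}e^{s_t(\lambda J-D_t)}d\Pi_0\le C\sum_{j\ge1}e^{-(1-c_1-\lambda)js_t\epsilon_t}\to0 .
\]
Off the sieve, the weak type H\"older inequality gives
\[
\E\int_{G_t^c}e^{s_t(\lambda J-D_t)}d\Pi_0\le e^{s_t(\delta_0+\hs)}\,q\,\|c_t\|_{L^{p,\infty}}\Pi_0(G_t^c)^{1/q}=O(e^{-\delta_0s_t}).
\]
This is summable, so the integral tends to zero a.s. Thus (A) holds on $\{J\ge\epsilon_t\}$ with $S_t=s_t$. By (H1) the normalising constant at $s_t$ is eventually a.s.\ finite, and by Jensen's inequality the same is true for all $s\le s_t$.

Apply \eqref{eq:up} with $\sigma=0$ and $u=M\epsilon_ts_t/s\in[\epsilon_t,\delta_0]$. Then $\{J\ge u\}=\{h\ge\hs+u\}$, and the exponent is at most $-(\lambda M-\mathfrak L-o(1))s_t\epsilon_t$, uniformly in $s$. It remains to choose $\lambda$ close to $1-c_1$.
\end{proof}

\subsection{Moment conditions}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
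We may assume $\tau\ge\Lambda$, so that (B) follows from (C). Let $\eta=(\lambda_0-\lambda)\wedge(\Lambda-\Lambda_0)$. Consider the grid $\mathcal G_t=\{i\eta S_t:0\le i\le\lceil\tau/\eta\rceil\}$, whose size $g$ does not depend on $t$. Put
\[
a_t=\sum_{\sigma\in\mathcal G_t}\int e^{S_t(\lambda_0J-\Delta_t)}dQ_\sigma,\qquad
b_t=\sum_{\sigma\in\mathcal G_t}\int e^{S_t(\Delta_t-\Lambda_0J)}dQ_\sigma .
\]
By \eqref{eq:pair} and Tonelli's theorem, $\E\max_{t\in T_j}\mathbf 1_{\Omega_t}a_tb_te^{-S_tr_t^0}\le g^2$. Markov's inequality at level $j^2$ and the Borel--Cantelli lemma give $a_tb_t\le e^{S_tr_t}$ eventually a.s. Both factors are positive, so both are then finite. Set $z_t=-S_t^{-1}\log a_t$.

Given $\sigma\le\tau S_t$, choose $\sigma'\in\mathcal G_t\cap[\sigma,\sigma+\eta S_t]$. Since $F$ is nondecreasing, $e^{-\eta S_tJ}dQ_\sigma\le dQ_{\sigma'}$. It follows that
\[
\int e^{S_t(\lambda J-D_t)}dQ_\sigma\le e^{S_tz_t}a_t=1,\qquad
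\int e^{S_t(D_t-\Lambda J)}dQ_\sigma\le e^{-S_tz_t}b_t\le e^{S_tr_t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ustat}]
Let $Y_t=\Delta_t-\hs-J$ and $t\ge n$. A $U$-statistic is an average of means of $\lfloor t/n\rfloor\ge t/(2n)$ independent copies of its kernel \cite[Section 5]{H}. The centred kernel of $\ell_{P'}-\ell_P$ is bounded by $4B$. Jensen's inequality and $e^y\le1+y+\frac12y^2e^{|y|}$ therefore give, for all $\beta>0$,
\begin{equation}\label{eq:mgf}
\E e^{\beta t(Y_t(P')-Y_t(P))}\le e^{\beta t\,\psi(\beta)\Var(\ell_P-\ell_{P'})},\qquad\psi(\beta)=n\beta e^{8Bn\beta}.
\end{equation}
Choose $\beta_0>0$ with $B\psi(\beta_0)\le c/2$. We verify \eqref{eq:pair} with $\lambda_0=1-c/2$ and $\Lambda_0=1+c/2$. Its exponent is then $S_t$ times
\[
Y_t(P')-Y_t(P)-\tfrac c2\bigl(J(P)+J(P')\bigr)-r_t^0 .
\]

(a) Let $T_j=[2^{j-1},2^j)\cap\mathbb N$, with $S_t=\beta_02^{j-1}$ on $T_j$ and $\Omega_t=\Omega$. The $U$-statistic $Y_t(P')-Y_t(P)$ is a reverse martingale. Apply Doob's $L^2$ inequality to $e^{S_t(Y_t(P')-Y_t(P))/2}$ on $T_j$, and then \eqref{eq:mgf} at time $2^{j-1}$. This gives \eqref{eq:pair} with $r_t^0=(\log4)/S_t$. Since $S_t\ge\beta_0t/2$, the claim follows with $\beta=\beta_0/2$.

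(b) Let $T_j=\{j\}$ and $S_t=\beta t$. In each cell choose a point at which $J$ is within $\varrho_t$ of its infimum over the cell. Write $\bar P$ for the point chosen in the cell of $P$. Let $\Omega_t$ be the event that, for all pairs of chosen points,
\[
Y_t(\bar P')-Y_t(\bar P)\le\tfrac c2\bigl(J(\bar P)+J(\bar P')\bigr)+4\varrho_t/\beta_0 .
\]
By \eqref{eq:mgf} at $\beta_0$ and a union bound, $P_0(\Omega_t^c)\le e^{2t\varrho_t-4t\varrho_t}\le t^{-2}$. So $\Omega_t$ occurs eventually a.s. On $\Omega_t$,
\begin{align*}
Y_t(P')-Y_t(P)\le{}&\tfrac c2\bigl(J(P)+J(P')\bigr)+(c+4/\beta_0)\varrho_t\\
&+[Y_t(P')-Y_t(\bar P')]+[Y_t(\bar P)-Y_t(P)].
\end{align*}
Use the Cauchy--Schwarz inequality and \eqref{eq:mgf} at $2\beta$ for the two brackets. This gives \eqref{eq:pair} with $r_t^0=(c+4/\beta_0+\psi(2\beta))\varrho_t$. Finally, $2(\log t)/S_t\le2\varrho_t/\beta$.
\end{proof}

\section{The Dirichlet process}

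\subsection{Small ball estimates}

\begin{lemma}\label{lem:dir}
Let $W\sim\mathrm{Dir}(a_1,\dots,a_n)$ with all $a_i\in(0,1]$. For every probability vector $p$ and every $\xi\in(0,1]$, the total variation distance between $W$ and $p$ is at most $\xi$ with probability at least $\frac12(\xi/n)^n\prod_ia_i$.
\end{lemma}

\begin{proof}
The case $n=1$ is trivial. We have $\Gamma\ge1/2$ on $(0,\infty)$ and $\Gamma(a_i)\le1/a_i$. So the density of $W$ on the simplex $\Sigma$ is at least $\frac12\prod_i a_i$. The set $(1-\xi)p+\xi\Sigma$ lies within total variation distance $\xi$ of $p$, and has volume $\xi^{n-1}/(n-1)!\ge(\xi/n)^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Fix $R\ge1$ with $(k+2d+3)C_0R^{-k}\le\eta/2$. For small $u$, choose a set $\mathcal N\subseteq K$ of $L\le C_0(Ru)^{-k}$ points with $\rho(x,\mathcal N)\le Ru$ for all $x\in K_0$. Then
\begin{equation}\label{eq:L}
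(k+2d+3)L\le\eta u^{-k}/2 .
\end{equation}
Constants below may depend on $\eta$ and $R$, but not on $u$ or $\nu$. All $o(\cdot)$ terms are uniform in $\nu$.

\emph{Step 1: the lower bound on $\Phi_\nu$.} Use the stick-breaking representation $P=\sum_j\pi_j\delta_{Z_j}$ of \cite{Se}. The $Z_j$ are i.i.d.\ with law $G_0$ and independent of the weights. The numbers $-\log\sum_{j>n}\pi_j$, $n\ge1$, are the arrival times of a Poisson process of rate $\alpha$. Let $T$ be the first $n$ with $\sum_{j>n}\pi_j\le u^2$. As observed in \cite{MT}, $T-1$ is Poisson, here with mean $2\alpha\log(1/u)$.

Let $K'=\{x:\rho(x,K_0)\le Ru\}$. It is covered by $L$ balls of radius $3Ru$, so $G_0(K')\le Cu^{d-k}$. By thinning, $V=\#\{j<T:Z_j\in K'\}$ is Poisson with mean $\vartheta\le Cu^{d-k}\log(1/u)$.

Suppose that $W_1(P,\nu)\le u$. The function $\rho(\cdot,\{Z_1,\dots,Z_T\})$ is $1$-Lipschitz and has $P$-integral at most $u^2\diam K$. For small $u$, its $\nu$-integral is therefore at most $(1+\eta)u$. Adding the points of $\mathcal N$ and deleting the $Z_j$ outside $K'$ does not increase this function on $K_0$. Hence
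\[
V\ge v:=N_\nu((1+\eta)u)-L-1 .
\]
We may assume $dN_\nu((1+\eta)u)>\eta u^{-k}$, since otherwise there is nothing to prove. By \eqref{eq:L}, $d(L+1)\le\eta u^{-k}/2$ for small $u$. Thus $\eta u^{-k}/(2d)\le v\le C_0u^{-k}$, and
\[
e^{-\Phi_\nu(u)}\le\Pr(V\ge v)\le(e\vartheta/v)^v\le\bigl(Cu^d\log(1/u)\bigr)^v .
\]
So $\Phi_\nu(u)/\log(1/u)\ge dv-o(u^{-k})$, which proves the first inequality.

\emph{Step 2: a separated approximation of $\nu$.} Let $\mathcal C$ attain $N_\nu(u)$, and push $\nu$ forward by a nearest point map onto $\mathcal C\cup\mathcal N$. This costs at most $u$ in $W_1$. Each resulting atom is within $Ru$ of $K_0$, and hence within $2Ru$ of $\mathcal N$. Put $\delta=\eta u/4$. Choose a maximal $\delta$-separated subset $x_1,\dots,x_n$ of the atoms, and move each atom to a nearest $x_i$. We obtain $\nu'=\sum_ip_i\delta_{x_i}$, with all $p_i>0$ and
\[
W_1(\nu,\nu')\le u+\delta,\qquad n\le N_\nu(u)+L .
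\]

The open balls $B_i=B(x_i,\delta/2)$ are disjoint, and $a_i:=\alpha G_0(B_i)\ge cu^d$. Group the indices into at most $L$ nonempty blocks $b$, according to a point of $\mathcal N$ nearest to $x_i$. The centres in a block have mutual distances at most $4Ru$, and $B_b:=\bigcup_{i\in b}B_i$ lies in a ball of radius $3Ru$. Hence $a_b:=\sum_{i\in b}a_i\le Cu^d$. In particular $|b|\le C$, and $a_b\le1$ for small $u$. Put $p_b=\sum_{i\in b}p_i$ and $U=\bigcup_iB_i$.

\emph{Step 3: a favourable event.} Consider the following conditions, with distances measured in total variation.
\begin{itemize}
\item[(E1)] $P(U)\ge1-u^2$.
\item[(E2)] The vector $(P(B_b)/P(U))_b$ is within $u^2$ of $(p_b)_b$.
\item[(E3)] For each $b$, the vector $(P(B_i)/P(B_b))_{i\in b}$ is within $\eta/(16R)$ of $(p_i/p_b)_{i\in b}$.
\end{itemize}
When they hold, we can transport $P$ to $\nu'$ in four moves. Conditioning on $U$ costs at most $u^2\diam K$. Collapsing the balls to their centres costs at most $\delta/2$. Correcting the block totals costs at most $u^2\diam K$. Correcting the weights within blocks costs at most $4Ru\cdot\eta/(16R)=\delta$. For small $u$ it follows that $W_1(P,\nu)\le u+4\delta=(1+\eta)u$.

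\emph{Step 4: its probability.} By the gamma representation of the Dirichlet law, $P(U)$, the vector in (E2) and the vectors in (E3) are mutually independent. These vectors are Dirichlet, with parameters $(a_b)_b$ and $(a_i)_{i\in b}$ respectively.

Let $a=\sum_ia_i\in[cu^d,\alpha]$. If $a=\alpha$, then (E1) is almost sure. Otherwise $1-P(U)$ has law $\mathrm{Beta}(\alpha-a,a)$. Integrating its density over $[0,u^2]$ gives
\[
\Pr(\mathrm{E1})\ge\frac{\Gamma(\alpha)\,a\,2^{-\alpha}u^{2\alpha}}{\Gamma(\alpha-a+1)\Gamma(a+1)}\ge cu^{d+2\alpha}.
\]
We have $\log L\le k\log(1/u)+C$ and $|b|\le C$. So Lemma~\ref{lem:dir} gives, for small $u$,
\[
-\log\Pr(\mathrm{E2})\le(k+d+3)L\log(1/u),\qquad-\log\Pr(\mathrm{E3})\le n\bigl(d\log(1/u)+C\bigr).
\]
Adding the three costs and using $n\le N_\nu(u)+L=O(u^{-k})$, we find
\[
\frac{\Phi_\nu((1+\eta)u)}{\log(1/u)}\le dN_\nu(u)+(k+2d+3)L+o(u^{-k}).
\]
The second inequality now follows from \eqref{eq:L}.
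\end{proof}

\subsection{Proof of Theorem~\ref{thm:dp}}

\begin{proof}
Take $z_t=-w_t$. The triangle inequality gives $J\le D_t\le J+2w_t$ for every sample. So (A)--(C) hold at all times with $r_t=2w_t$ and $\chi_t=0$, for any $\lambda\le1\le\Lambda$ and any $S_t,\tau$.

(a) Note that $v_s^{-k}\log(1/v_s)\asymp sv_s$. By Proposition~\ref{prop:ball} there is $C_1$ such that $\Phi_\nu(v_s)\le C_1sv_s$ for all large $s$ and all $\nu\in\mathcal P(K_0)$. Apply this to $\nu=\mathbb P_t$, and put $C_2=C_1+2$. Then
\[
\Pi_{t,s}\bigl(W_1(P,\mathbb P_t)>C_2v_s\bigr)\le\frac{e^{-C_2sv_s}}{e^{-sv_s-C_1sv_s}}=e^{-sv_s}.
\]
Outside this event, $|J-w_t|\le C_2v_s$. This proves the upper bound, and also the lower bound when $w_t\ge2C_2v_s$.

Suppose that $w_t<2C_2v_s$. Since $N_\mu(u)\asymp u^{-k}$, Proposition~\ref{prop:ball} with small $\eta$ gives $\Phi(v_s)\asymp sv_s$. Combining \eqref{eq:basic} with $e^{-F(s)}\le e^{-\Phi(v_s)}+e^{-sv_s}$, we get $F(s)\asymp sv_s$. Hence $F(ys)\ge cy^{k/(k+1)}sv_s$ for all $y\ge1$ and all large $s$. The proof of \eqref{eq:low} was deterministic, so we may apply it with $\lambda=\Lambda=1$, $S_t=s$, $\tau=y$ and $\sigma=ys$. It gives
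\[
\log\Pi_{t,s}(J\le v_s/y)\le F(s)-F(ys)+(1+4C_2)sv_s .
\]
For a large enough constant $y$, the right side is at most $-sv_s$. This proves the lower bound in the remaining case.

(b) Letting $\eta\downarrow0$ in Proposition~\ref{prop:ball} gives the asymptotics of $\Phi=\Phi_\mu$. In particular $\Phi$ varies regularly with index $-k$. The relation $su_s\sim k\Phi(u_s)$ becomes $su_s^{k+1}\sim dk\zeta\log(1/u_s)$. Taking logarithms gives $\log(1/u_s)\sim(\log s)/(k+1)$, and the formula for $u_s$ follows. If $w_t=o(v_{\hat s_t})$, then $\hat s_tr_t=o(F(\hat s_t))$. So the noise is negligible, and Theorem~\ref{thm:ldp} applies.
\end{proof}

\appendix
\section{Two counterexamples}\label{app}

\subsubsection*{One-sided control gives no subexponential threshold}

Let $h=J$ be bounded, and suppose only that $\Phi(\epsilon_t)=o(s_t)$. Put
\[
\Delta_t=J+\delta_t\mathbf 1_{\{J>\epsilon_t\}},\qquad\delta_t=\epsilon_t+\Phi(\epsilon_t)/s_t\to0 .
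\]
Then $\Delta_t\to h$ uniformly. Since $\Delta_t\ge h\ge0$, conditions (H1)--(H3) hold with $G_t=\Theta$. Nevertheless
\[
\Pi_{t,s_t}(J>\epsilon_t)\le e^{-s_t\delta_t+\Phi(\epsilon_t)}=e^{-s_t\epsilon_t}\to0 .
\]
So the necessity statements in Theorem~\ref{thm:gap} require a quantitative upper bound on the loss, such as (B).

\subsubsection*{The iterated logarithm is needed}

Let the $X_i$ be independent uniform signs. Take $\Theta=[-1,1]$ with the uniform prior, and $\ell_\theta(x)=\theta^2/2-\theta x$. Then $J=\theta^2/2$ and $m(s)\sim1/(2s)$, and Corollary~\ref{cor:ustat} applies with $B=4$. Let $s=\beta t$ with $\beta$ small. By \eqref{eq:order} with $x=\log\log t$, the posterior contracts a.s.\ at rate $t^{-1}\log\log t$.

No faster rate holds. The posterior is the law $N(\bar X_t,1/s)$ restricted to $[-1,1]$, and $\limsup t\bar X_t^2/(2\log\log t)=1$ a.s. So along a random subsequence it concentrates on $\{J\ge(2t)^{-1}\log\log t\}$.

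Here the normalising constant is $t^{-1/2+o(1)}$. By \eqref{eq:den}, either of (H4) and (H5) forces it to be at least $e^{-O(t\epsilon_t)}$. The theorems of \cite{M} therefore give no rate faster than $t^{-1}\log t$ in this example.

\end{document}
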